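# When Is a Minimally Informative Likelihood Conservative?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A minimally informative likelihood (MIL) is a test channel attaining the rate distortion function of a prior. We ask how accurate real data must be before they can be converted into data that follow the MIL, whatever their true likelihood. We use squared error loss and priors on $\mathbb R^d$ with finite second moment. The conversion error is measured in total variation, averaged over the prior.**

**Suppose the MIL has Bayes risk $l$, information $R$ and slope parameter $\lambda$, and the real data have Bayes risk at most $r$. For $d\ge2$, the worst-case error is of order $\min\{1,d\sqrt{r/l}\}$. The error is also at most $13\sqrt{\lambda rR}$ in every dimension. Neither upper bound requires knowledge of the true likelihood.**

**Any error $\delta$ can be guaranteed, with no more information, by a modified likelihood whose Bayes risk is larger by at most $r\min\{4R,d\}/(\pi\delta^2)$. For small $\delta$ and $d\ge2$, this price is of the right order in the worst case.**

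***Index Terms*—Comparison of experiments, deficiency, likelihood selection, rate distortion.**

## I. Introduction

A likelihood chosen without a physical model should not promise more than the data can deliver. The theory of comparison of experiments makes this requirement precise. One experiment is weaker than another if it can be simulated from the other without knowing the parameter (Blackwell [2]). The error of the best simulation is the deficiency (Le Cam [11]).

Yuan and Clarke [17] proposed choosing a likelihood by data compression. Let $\Theta$ have a prior $w$ on $\mathbb R^d$ with finite second moment. A likelihood $p$ assigns to each $\theta$ a distribution $p_\theta$ for an observation $X\in\mathbb R^d$. Write

$$\rho(p)=E|X-\Theta|^2,\qquad I(p)=I(\Theta;X),\qquad \mathcal P_l=\{p:\rho(p)\le l\},$$

with information in nats. For $0<l<E|\Theta-E\Theta|^2$, an MIL at level $l$ minimizes $I$ over $\mathcal P_l$. The minimum $R=R(l)$ is the rate distortion function. We say that the MIL has *slope* $\lambda>0$ if $-\lambda$ is a subgradient of this function at $l$.

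Yuan and Clarke hoped that inferences from an MIL would be conservative when the MIL is not the true likelihood [17, Sec. V]. However, a likelihood with little information may still draw a fine distinction that the real data miss. We therefore ask: *how small must $r$ be for the MIL to be nearly weaker than every likelihood in $\mathcal P_r$?*

Let $\|P-Q\|=\sup_A|P(A)-Q(A)|$, and define

$$\Delta_r(p)=\sup_{q\in\mathcal P_r}\ \inf_K\ E\,\|Kq_\Theta-p_\Theta\|, \tag{1.1}$$

where $K$ ranges over Markov kernels. The infimum is the prior-weighted deficiency, as used in [15]. Suppose $K$ has error $\delta$, and we apply it to the real data before analyzing them with $p$. Then a $1-\alpha$ credible set has prior-averaged coverage at least $1-\alpha-\delta$. Likewise, for any loss with values in $[0,1]$, the true Bayes risk of a rule is within $\delta$ of its nominal value.

We have three main results. First, for $d\ge2$, the largest value of $\Delta_r$ over all priors and their MIL's is of order $\min\{1,d\sqrt{r/l}\}$. Thus the real data may need a risk as small as $l/d^2$, although a small multiple of $l/d$ suffices for a spherical normal prior. Second, $\Delta_r\le13\sqrt{\lambda rR}$ regardless of dimension. Third, we find the worst-case order of the extra Bayes risk needed to make $\Delta_r$ small.

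Section II records the optimality conditions and treats the normal prior. Section III gives the upper bounds, and Section IV the lower bounds. Section V relates the results to earlier work.

## II. The Optimality Conditions

An MIL exists at every level. Indeed, the admissible joint laws are tight, and both $I$ and $\rho$ are weakly lower semicontinuous. We do not assume uniqueness. Put

$$J(p)=I(p)+\lambda\rho(p).$$

By the subgradient inequality, an MIL with level $l$ and slope $\lambda$ minimizes $J$ and has risk exactly $l$. Conversely, a minimizer of $J$ whose risk lies in $(0,E|\Theta-E\Theta|^2)$ is an MIL with slope $\lambda$.

Parts i) and ii) below are classical [1], [3], [5]. The second-moment bound in iii) is familiar from Rose [14]. We include the proof because we need ii) at points outside the support of the output.

*Proposition 2.1:* Let $p$ be an MIL with level $l$ and slope $\lambda$, and let $m$ be the marginal law of $X$. Set

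$$g_\theta(x)=\frac{e^{-\lambda|x-\theta|^2}}{Z(\theta)},\qquad Z(\theta)=\int e^{-\lambda|x-\theta|^2}m(dx). \tag{2.1}$$

i) For $w$-almost every $\theta$, $p_\theta(dx)=g_\theta(x)m(dx)$.

ii) $E\,g_\Theta(x)\le1$ for every $x\in\mathbb R^d$.

iii) $\lambda l\le d/2$ and $E\,e^{\lambda|X-\Theta|^2/2}\le2^{d/2}$.

*Proof:* For any probability measure $m'$, define $g'$ and $Z'$ by (2.1), and put $p'_\theta=g'_\theta m'$. Since $I(p')\le E\,D(p'_\Theta\|m')$, we have $J(p')\le-E\log Z'(\Theta)$. On the other hand,

$$J(p)=E\,D(p_\Theta\|g_\Theta m)-E\log Z(\Theta).$$

As $p$ minimizes $J$, the choice $m'=m$ gives i). The choice $m'=(1-t)m+t\delta_x$ gives $E\log(1-t+tg_\Theta(x))\le0$. Dividing by $t$ and using Fatou's lemma as $t\downarrow0$ gives ii).

Now apply ii) at $x+z$ and integrate over $m(dx)$. This yields

$$E\,e^{2\lambda\langle z,\Theta-X\rangle}\le e^{\lambda|z|^2}.$$

The second-order terms at $z=0$ give $\lambda l\le d/2$. Averaging over $z\sim N(0,I_d/(4\lambda))$ gives the other inequality. □

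From now on, we define $p_\theta=g_\theta m$ for *every* $\theta\in\mathbb R^d$. This is an exponential family, and each member has moments of all orders.

For example, let $w=N(0,\sigma^2I_d)$ with $c=1-1/(2\lambda\sigma^2)>0$. As in [17, Sec. II], we have $p_\theta=N(c\theta,cI_d/(2\lambda))$ and $l=d/(2\lambda)$. Recall that

$$\|N(\theta,\tau I_d)-N(y,\tau I_d)\|\le|\theta-y|/\sqrt{2\pi\tau}. \tag{2.2}$$

Given the real observation $Y$, draw $X$ from $p_Y$. By (2.2), this conversion shows that

$$\Delta_r(p)\le\sqrt{\lambda r/\pi}=\sqrt{dr/(2\pi l)}. \tag{2.3}$$

Other priors can be worse than (2.3) by a factor of order $\sqrt d$, as we shall see.

## III. Simulating a Minimally Informative Likelihood

Throughout this section, $p$ is an MIL with level $l$, slope $\lambda$ and information $R$. Let $\mu(\theta)$ be the mean of $p_\theta$, and let $V(\theta)$ be the trace of its covariance matrix. We first bound how quickly $p_\theta$ can change with $\theta$.

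*Theorem 3.1:*

i) $\lambda\,EV(\Theta)\le\min\{2R,d/2\}$.

ii) There is a continuous $G\ge0$ with $EG(\Theta)\le R$ such that, for all $\theta,y$,

$$\|p_\theta-p_y\|^2\le20\lambda|\theta-y|^2\,\big(G(\theta)+G(y)\big). \tag{3.1}$$

iii) There is a function $F\ge0$ with $EF(\Theta)\le(d/2)\log2$ such that, for all $\theta,y$,

$$\|p_\theta-p_y\|\le\sqrt{8\lambda}\,|\theta-y|\,\big(1+\sqrt{F(\theta)}\big). \tag{3.2}$$

*Remark:* Inequality (3.1) is a Sobolev condition in the pointwise form of Hajłasz [8]. The idea of the proof is that if one parameter value often produced two distant outputs, it would pay to use their midpoint instead.

*Proof:* Fix $\theta$ and $y$, and write $P=p_\theta$ and $Q=p_y$. Let $X\sim P$ and $X'\sim Q$ be independent, and put

$$T=\|P-Q\|,\qquad u=\sqrt\lambda\,|\theta-y|,\qquad z=\big(\lambda E|X-X'|^2\big)^{1/2}.$$

*Step 1:* The log likelihood ratio of $P\times Q$ to $Q\times P$ is $S=2\lambda\langle\theta-y,X-X'\rangle$. Its absolute value is unchanged when $X$ and $X'$ are swapped. Hence

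$$T\le\|P\times Q-Q\times P\|=E\tanh(|S|/2)\le uz, \tag{3.3}$$

$$D(P\|Q)+D(Q\|P)=ES\le2uz. \tag{3.4}$$

*Step 2:* Define

$$\iota(\theta)=D(p_\theta\|m),\qquad A(\theta)=\iint g_\theta\Big(\frac{x+x'}2\Big)m(dx)m(dx'),\qquad H=\iota+\log A.$$

These functions are finite and continuous, by (2.1) and dominated convergence. We have $E\iota(\Theta)=R$, and Proposition 2.1 ii) gives $EA(\Theta)\le1$.

By the parallelogram law,

$$\log g_\theta\Big(\frac{x+x'}2\Big)=\frac12\log g_\theta(x)+\frac12\log g_\theta(x')+\frac\lambda4|x-x'|^2 .$$

Apply the Gibbs inequality $\log\int e^f d\nu\ge\int f\,d\nu'-D(\nu'\|\nu)$ to this function, with $\nu=m\times m$ and $\nu'=P\times Q$. Since $\int\log g_\theta\,dQ=\iota(y)-D(Q\|P)$, we obtain

$$\log A(\theta)\ge\frac{z^2}4-\frac{\iota(\theta)+\iota(y)+D(Q\|P)}2 . \tag{3.5}$$

When $y=\theta$, we have $z^2=2\lambda V(\theta)$, so (3.5) becomes

$$\lambda V(\theta)\le2H(\theta). \tag{3.6}$$

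In particular $H\ge0$, and Jensen's inequality gives $EH(\Theta)\le R$. Since also $EV(\Theta)\le l\le d/(2\lambda)$, part i) follows.

*Step 3:* Put $G=(H+\iota)/2$, so that $EG(\Theta)\le R$. Write $h=H(\theta)+H(y)$ and $j=\iota(\theta)+\iota(y)$. We must show that $T^2\le10u^2(h+j)$.

Suppose first that $T\le1/2$. Then the measure $P\wedge Q$ has mass at least $1/2$. Integrate

$$|\mu(\theta)-\mu(y)|^2\le2|x-\mu(\theta)|^2+2|x-\mu(y)|^2$$

against it to get $|\mu(\theta)-\mu(y)|^2\le4(V(\theta)+V(y))$. Therefore $z^2\le5\lambda(V(\theta)+V(y))\le10h$ by (3.6), and (3.3) gives the claim.

Suppose next that $T>1/2$. Add (3.5) to its counterpart with $\theta$ and $y$ interchanged, and use (3.4). The result is $z^2\le2h+2uz$, so $z\le\sqrt{2h}+2u$. By (3.3) and $T\le1$,

$$T\le u\sqrt{2h}+\min\{1,2u^2\}\le\sqrt2\,u(\sqrt h+1).$$

Pinsker's inequality gives $1/2<T\le\|P-m\|+\|Q-m\|\le\sqrt j$. Consequently,

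$$T^2\le2u^2(\sqrt h+2\sqrt j)^2\le10u^2(h+j).$$

This proves ii).

*Step 4:* Let $F(\theta)=\log\int e^{\lambda|x-\theta|^2/2}p_\theta(dx)$. The bound on its mean follows from Proposition 2.1 iii) and Jensen's inequality. The Gibbs inequality and (3.4) give

$$\lambda E|X-\theta|^2\le2F(\theta),\qquad\lambda E|X'-\theta|^2\le2F(\theta)+4uz.$$

Thus $z^2\le8F(\theta)+8uz$, so $z\le\sqrt{8F(\theta)}+8u$. Now (3.3) gives $T\le u\sqrt{8F(\theta)}+\min\{1,8u^2\}$, which implies (3.2). □

These inequalities lead to two conversions. Neither depends on the true likelihood.

*Theorem 3.2:* Let $r>0$, and let $t(y)$ be a measurable choice of minimizer of

$$\theta\mapsto|y-\theta|^2+(r/R)\,G(\theta).$$

For every observation $Y$ with $E|Y-\Theta|^2\le r$, we have

i) $E\|p_Y-p_\Theta\|\le5\sqrt{\lambda rd}\le4d\sqrt{r/l}$;

ii) $E\|p_{t(Y)}-p_\Theta\|\le13\sqrt{\lambda rR}$.

Each of these is also an upper bound on $\Delta_r(p)$.

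*Proof:* Part i) follows from (3.2), the Cauchy–Schwarz inequality and $\lambda\le d/(2l)$.

For ii), the map $t$ exists because $G$ is continuous and nonnegative. Put $\kappa=r/R$ and $W=|Y-\Theta|^2+\kappa G(\Theta)$, so that $EW\le2r$. Define

$$W_1=|Y-\Theta|^2+|Y-t(Y)|^2,\qquad W_2=\kappa\big(G(\Theta)+G(t(Y))\big).$$

The definition of $t$ gives $W_1+W_2\le2W$. Also, $|\Theta-t(Y)|^2\le2W_1$. Therefore (3.1) yields

$$\|p_{t(Y)}-p_\Theta\|\le\sqrt{40\lambda W_1W_2/\kappa}\le\sqrt{40\lambda/\kappa}\;W.$$

The expectation of the right side is at most $\sqrt{160\lambda rR}$.

For the last assertion, let $K$ send $y$ to $p_y$ or to $p_{t(y)}$, and use the convexity of total variation. □

When these bounds are too large, we can modify the likelihood. The modified likelihood is conservative at each parameter value, as well as on average.

*Theorem 3.3:* For all $r,\delta>0$, there is a likelihood $\tilde p$ with

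$$I(\tilde p)\le R,\qquad\rho(\tilde p)\le l+\frac{r\min\{4R,d\}}{\pi\delta^2},$$

such that $\|\tilde p_\theta-\tilde p_y\|\le\delta|\theta-y|/\sqrt r$ for all $\theta,y$. In particular, $\Delta_r(\tilde p)\le\delta$.

*Remark:* Suppose $Y$ has mean squared error at most $r$ at every point of a null hypothesis. A test with level $\alpha$ under $\tilde p$, applied to a draw from $\tilde p_Y$, then has true level at most $\alpha+\delta$.

*Proof:* Let $\tau=r/(2\pi\delta^2)$ and $\Theta'=\Theta+\sqrt\tau N$, where $N$ is an independent standard normal vector. Let $p'$ be an MIL for the law of $\Theta'$ at level $l+d\tau$. Denote its slope, mean function and variance function by $\lambda'$, $\mu'$ and $V'$.

The output of $p$ estimates $\Theta'$ with risk $l+d\tau$ and has information at most $R$ about it. So the information of $p'$ is at most $R$. Define

$$\tilde p_\theta=E\,p'_{\theta+\sqrt\tau N}.$$

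Data processing gives $I(\tilde p)\le R$, and (2.2) gives the Lipschitz bound.

Let $X$ be drawn from $p'_{\Theta'}$. Expanding the square,

$$E|\Theta-X|^2=E|\Theta'-X|^2-d\tau+2\sqrt\tau\,E\langle N,\mu'(\Theta')\rangle .$$

By (2.1), the Jacobian of $\mu'$ is $2\lambda'$ times the covariance matrix of $p'_\theta$. Its diagonal entries are nonnegative and integrable. Gaussian integration by parts therefore gives

$$\rho(\tilde p)=l+4\tau\lambda'\,EV'(\Theta').$$

By Theorem 3.1 i) applied to $p'$, the last term is at most $2\tau\min\{4R,d\}$. □

## IV. Two Senses in Which the Bounds Are Sharp

We start from a prior for which staying silent and sending a long message are equally good. We then add a small perturbation that breaks the tie. An MIL must react to this perturbation, although very accurate data can miss it.

Let $v_1,v_2,v_3$ be the vertices of an equilateral triangle in $\mathbb R^2$, centered at the origin, with $|v_i|^2=2/3$. Put $\lambda_0=\log4$. The next lemma identifies the known transition point of the three-state mean-field Potts model; see Ellis and Wang [6].

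*Lemma 4.1:* If $\xi$ has independent components, each uniform on $\{v_1,v_2,v_3\}$, then every $X$ satisfies

$$I(\xi;X)+\lambda_0E|\xi-X|^2\ge\lambda_0E|\xi|^2. \tag{4.1}$$

*Proof:* We first show that, for every probability vector $q$,

$$\phi=\sum_iq_i\log(3q_i)-\lambda_0\sum_i(q_i-1/3)^2\ge0.$$

A minimizer of $\phi$ is interior, and there $\log q_i-2\lambda_0q_i$ does not depend on $i$. This function of $q_i$ is strictly concave, so two coordinates agree. We may thus take $q=(t,t,1-2t)$.

Both $\phi$ and $\phi'$ vanish at $t=1/6$ and $t=1/3$. Moreover,

$$\phi''(t)=2/t+4/(1-2t)-12\lambda_0$$

is positive at these two points and has at most two zeros. By Rolle's theorem, $\phi$ has no other zero. Hence $\phi\ge0$.

Now $\sum_i(q_i-1/3)^2=|\sum_iq_iv_i|^2$. Applying the inequality to the posterior of each component gives

$$I(\xi;X)\ge\sum_iI(\xi_i;X)\ge\lambda_0E\big|E[\xi\mid X]\big|^2\ge\lambda_0\big(E|\xi|^2-E|\xi-X|^2\big).\quad\square$$

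Fix integers $n,k\ge1$ and $M\ge2$, and a number $0<a\le1/4$. Put $\eta=a/(\lambda_0k)$, so that $\eta<0.181$. The parameter consists of $n$ independent blocks

$$\Theta_b=(1+\eta U_b)\,\xi_b\in\mathbb R^{2k},\qquad b=1,\dots,n. \tag{4.2}$$

Here $\xi_b$ has $k$ independent components, each uniform on the three vertices. The variable $U_b$ is independent of $\xi_b$ and uniform on $M$ equally spaced points $-1=u_1<\dots<u_M=1$. Thus $EU_b=0$ and $EU_b^2\ge1/3$. If $d>2nk$, we set the remaining coordinates to zero. Finally, let

$$r_0=\frac{a^2}{2\lambda_0k(M-1)^2}.$$

*Proposition 4.1:* Take the prior (4.2) and $\lambda=\lambda_0$.

i) Every likelihood $p$ satisfies

$$J(p)-\min J\ge\frac{na}{432}\big(a-1728M\Delta_{r_0}(p)\big).$$

ii) Every minimizer of $J$ has $I(p)\le nk$ and $nk/150\le\rho(p)<E|\Theta|^2$.

*Proof:*

*Step 1:* We bound $\min J$ from above by treating the blocks independently. Let $\alpha=a/12$, and call block $b$ active with probability $(1+\alpha U_b)/2$. An inactive block has output $X_b=0$. An active block has output $X_b=\xi_b'/2$. Here each component of $\xi_b'$ independently equals the true vertex with probability $2/3$, and each other vertex with probability $1/6$.

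An active component carries information $(\log2)/3=\lambda_0/6$. Its output has squared length $1/6$ and expected inner product $1/6$ with the true vertex. Whether the block is active carries information at most $\alpha^2EU_b^2$, since relative entropy is at most chi-square divergence. Therefore

$$I(\Theta_b;X_b)\le\alpha^2EU_b^2+\frac{\lambda_0k}{12},\qquad E|X_b|^2=\frac k{12},\qquad E\langle\Theta_b,X_b\rangle=\frac k{12}\big(1+\eta\alpha EU_b^2\big).$$

Summing over the blocks gives

$$\min J\le\lambda_0E|\Theta|^2+n\Big(\alpha^2-\frac{a\alpha}6\Big)EU_1^2\le\lambda_0E|\Theta|^2-\frac{na^2}{432}. \tag{4.3}$$

*Step 2:* Let $p$ be arbitrary, and write $\delta=\Delta_{r_0}(p)$. Projecting $X$ onto the convex hull of the support of $w$ increases neither $J$ nor $\Delta_{r_0}$. So we may assume that $|\langle\xi_b,X_b\rangle|\le(1+\eta)2k/3\le k$.

Fix $b$, and hold $\xi$ and all the other $U$'s fixed. Let $T_i$ be the total variation distance between the laws of $X$ at $U_b=u_i$ and at $U_b=u_{i+1}$.

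Pair $u_i$ with $u_{i+1}$ for each odd $i<M$. Consider the experiment $q$ that reports $\Theta$, except that a paired value of $U_b$ is replaced by the midpoint of its pair. Its risk is at most $(2k/3)\eta^2/(M-1)^2\le r_0$. For any $K$, the law $Kq_\theta$ is the same at both members of a pair. The triangle inequality therefore gives $M^{-1}E\sum_{i\text{ odd}}T_i\le\delta$. The same argument applies to even $i$, so

$$E\sum_iT_i\le2M\delta.$$

As $U_b$ varies, the conditional mean of $\langle\xi_b,X_b\rangle$ stays in an interval of length $2k\sum_iT_i$. Since $U_b$ is centered and $|U_b|\le1$, it follows that $E[U_b\langle\xi_b,X_b\rangle]\le2kM\delta$. As $\Theta$ determines $\xi$, (4.1) now gives

$$\begin{aligned}J(p)&\ge I(\xi;X)+\lambda_0E|\xi-X|^2+\lambda_0E|\Theta-\xi|^2-2\lambda_0\eta\sum_bE[U_b\langle\xi_b,X_b\rangle]\\&\ge\lambda_0E|\Theta|^2-4naM\delta.\end{aligned}$$

Together with (4.3), this proves i).

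*Step 3:* By (4.3), a minimizer has $\rho(p)<E|\Theta|^2$ and

$$I(p)\le\tfrac23\lambda_0(1+\eta^2)nk<0.96\,nk.$$

Estimate each of the $nk$ components of $\xi$ by the vertex nearest to the corresponding component of $X$. A mistake forces a squared error of at least $(1-\eta)^2/2>1/3$ in that component of $\Theta$. If $\rho(p)<nk/150$, the average probability of a mistake is therefore below $0.02$. Fano's inequality, with $h_2$ the binary entropy, would then give

$$I(p)\ge nk\big(\log3-h_2(0.02)-0.02\log2\big)>0.98\,nk.$$

This is a contradiction. □

Multiplying $\Theta$ and all observations by $\gamma$ multiplies risks by $\gamma^2$ and divides slopes by $\gamma^2$. It leaves information and total variation unchanged. We use such rescalings in both theorems below. The first shows that both bounds of Theorem 3.2 have the right order.

*Theorem 4.1:* There is an absolute constant $c>0$ with the following properties.

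i) For all $d\ge2$ and $l,r>0$, there is a finitely supported prior on $\mathbb R^d$ for which every MIL at level $l$ satisfies

$$\Delta_r(p)\ge c\min\{1,d\sqrt{r/l}\}.$$

ii) For all integers $k\ge1$ and all $\lambda,r>0$, there is a finitely supported prior on $\mathbb R^{2k}$ for which every MIL with slope $\lambda$ has $R\le k$ and

$$\Delta_r(p)\ge c\min\{1,\sqrt{\lambda rk}\}.$$

*Proof:* Take $n=1$ and $M=2$. By Proposition 4.1, every minimizer of $J$ has $\Delta_{r_0}(p)\ge a/3456$.

i) Choose $k=\lfloor d/2\rfloor$ and $a=\min\{1/4,(k/8)\sqrt{r/l}\}$. Let $l_0\ge k/150$ be the risk of a minimizer of $J$. Every MIL at level $l_0$ minimizes $J$, and $r_0/l_0\le64a^2/k^2\le r/l$. Rescale so that $l_0$ becomes $l$.

ii) Choose $a=\min\{1/4,\sqrt{2\lambda rk}\}$, so that $\lambda_0r_0\le\lambda r$. Rescale so that $\lambda_0$ becomes $\lambda$. □

The second theorem shows that the extra risk in Theorem 3.3 cannot be avoided.

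*Theorem 4.2:* There are absolute constants $c,C,\delta_0>0$ for which the following holds. Let $d\ge2$ and $0<\delta\le\delta_0$, and let $\lambda,r>0$ satisfy $C/d\le\lambda r/\delta^2\le C$. Then some finitely supported prior on $\mathbb R^d$ has an MIL with slope $\lambda$, level $l$ and information $R\le d$, such that every likelihood $\tilde p$ with $I(\tilde p)\le R$ and $\Delta_r(\tilde p)\le\delta$ satisfies

$$\rho(\tilde p)\ge l+c\,rd/\delta^2.$$

*Remark:* A lower limit of order $1/d$ on $\lambda r/\delta^2$ is necessary. If $\lambda r/\delta^2\le1/(25d)$, the MIL itself has $\Delta_r\le\delta$, by Theorem 3.2.

*Proof:* Put $L=13824$, $\delta_0=1/(2L)$, $C=3L^2$ and $s=\lambda r/\delta^2$. Choose

$$a=\tfrac14,\qquad M=\lfloor1/(L\delta)\rfloor,\qquad k=\lceil L^2/s\rceil,\qquad n=\lfloor d/(2k)\rfloor.$$

Then $M\ge2$ and $M-1\ge1/(3L\delta)$, so $\lambda_0r_0\le L^2\delta^2/k\le\lambda r$. The limits on $s$ give $k\le\lceil d/3\rceil\le d/2$ and $k\le4L^2/s$. Hence $n\ge d/(4k)\ge ds/(16L^2)$.

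Rescale so that $\lambda_0$ becomes $\lambda$, and take any minimizer of $J$ as the MIL. Since $1728M\delta\le1/8$, Proposition 4.1 gives

$$\lambda\big(\rho(\tilde p)-l\big)\ge J(\tilde p)-\min J\ge\frac nL\ge\frac{\lambda rd}{16L^3\delta^2}.\quad\square$$

## V. Discussion

Under squared error, the hope expressed in [17] holds in a quantitative form. An MIL can be approximately simulated from any sufficiently accurate data, by a rule that ignores their true likelihood. Exact minimality is nevertheless expensive. In the worst case, error $\delta$ requires $r$ of order $\delta^2l/d^2$. If the nominal risk may grow by a factor $1+\epsilon$, Theorem 3.3 shows that $r\le\pi\epsilon\delta^2l/\min\{4R,d\}$ is enough.

The closest earlier comparison is [17, Theorem 4.2]. It ranks posteriors by their relative entropy from a target density, which must lie in a set determined by both likelihoods. It does not bound the deficiency.

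Continuity of rate distortion channels has also been studied in privacy. Mir [13] observed that (2.1) is an exponential mechanism in the sense of McSherry and Talwar [12]. For squared error, that approach gives a Lipschitz constant of order $\lambda$ times the diameter of the support. Theorem 3.1 replaces the diameter, in mean square, by a constant times $\sqrt{R/\lambda}$. Since $R\le\lambda E|\Theta-E\Theta|^2$, this quantity never exceeds the diameter, and it is finite for unbounded priors.

Theorem 3.1 i) also bears on the comparison made in [17] with Huber's minimization of Fisher information [9]. The Fisher information matrix of an MIL has trace $4\lambda^2V(\theta)$, so the prior mean of this trace is at most $8\lambda R$. When $\Theta-X$ is $N(0,I_d/(2\lambda))$ and independent of $X$, the identity of Guo, Shamai and Verdú [7] gives $\lambda EV(\Theta)\le R$. Our inequality covers every prior with finite second moment, at the cost of a factor of two. The normal example with $c\downarrow0$ shows that no constant below one is possible.

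The construction in Theorem 3.3 uses two known devices. These are Gaussian smoothing to obtain stability, as in [4], and coding a noisy source as though it were clean, as in [10]. The new ingredient is the dimension-free bound on their cost. In the remote coding problem of Wolf and Ziv [16], the proof shows that white Gaussian noise of variance $\tau$ raises the distortion at rate $R$ by at most $8\tau R$.

Finally, we have not optimized the constants, and our worst-case priors are tuned to a phase transition. We do not know whether all log-concave priors obey the normal rate $\sqrt{\lambda r}$ of (2.3).
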